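\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}

\title{Optimal State-Space Reduction for Pedigree Hidden Markov Models:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden states of a pedigree Hidden Markov Model (HMM) can often be merged
without changing the likelihood. The best merging can be sought among
partitions, among orbits of permutation groups, or among orbits of groups of
hypercube isometries. The main theorem of Kirkpatrick and Kirkpatrick (2012)
asserts that these three problems give the same, unique, reduced state space.

We show that the theorem is false in the generality in which it is stated. Each
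problem does have a unique solution, and the first two do agree; we prove this
in a few lines. The third can differ. In a pedigree with eight meioses, the
optimal partition has $14$ sets and the largest admissible isometry group has
$16$ orbits.

This pedigree uses self-fertilization. If parents must be of opposite sexes, the
result on which the published proof rests still fails, already for two siblings.
Whether the optima agree under that restriction is left open.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
The HMM for a pedigree with $n$ meioses has $2^n$ hidden states, so exact
likelihood calculations benefit greatly from merging states. Merging is usually
done by finding symmetries. It is natural to ask whether symmetries account for
every merging that is possible.

\paragraph{The Problem Summary}
A partition of the states can serve as a new state space if the merged process is
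Markov and merged states emit data in the same way. We compare the coarsest such
partition with the coarsest one formed by the orbits of a group of isometries.

\paragraph{Literature Review}
Donnelly~\cite{Don} reduced state spaces by hypercube symmetries, and Browning
and Browning~\cite{BB} gave an algorithm for the largest usable isometry group.
Geiger, Meek and Wexler~\cite{GMW} worked with partitions. Kirkpatrick and
Kirkpatrick~\cite{KK} state that every partition with the Markov property is the
orbit partition of an isometry group (their Theorem~1), that the optimal
partition is unique (their Theorem~7), and that it is the orbit partition of the
optimal isometry group (their Theorem~8).

The tools used here come from other fields. Uniqueness of a coarsest stable
partition is standard for Markov chains~\cite{DHS} and for graphs, and our
argument for it is the usual one by color refinement; see
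\cite[Propositions~2 and~3]{BBG}. It is also well known that an equitable
partition of a graph need not consist of orbits~\cite[Section~9.3]{GR}. For
hypercubes, many examples appear in Krotov's classification~\cite{Kro}, so the
failure of \cite[Theorem~1]{KK} is implicit in that literature. Our examples use
a parity bit that can be altered independently over different values of some
other parities. This device comes from Vasil'ev's construction of nonlinear
perfect codes~\cite{Vas}.

\paragraph{Our Contribution}
The full statement in \cite{KK} has no proof, simpler or otherwise, so we separate
what is true from what is false. Theorems~\ref{thm:unique} and~\ref{thm:groups}
prove uniqueness for all three problems, and the equivalence of the partition and
permutation-group problems, for every pedigree. Theorem~\ref{thm:sibs} refutes
\cite[Theorem~1]{KK} with four meioses. Theorem~\ref{thm:counter} refutes
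\cite[Theorem~8]{KK}. This requires more, since the offending partition must be
the \emph{optimal} one for the emission probabilities of a pedigree. We know of no
earlier example of that kind. The proofs use no result of \cite{KK} and no
computer calculation.

\section{Problem Description}

In a pedigree, each individual is either a founder or receives one allele from
its father and one from its mother. Each such transmission is a meiosis, and
there are $n$ of them. The father and mother may be the same individual. This is
called \emph{selfing}, and it is routine in the pedigree HMMs of plant
breeding~\cite{IBD}. The theorems of \cite{KK} impose no condition on the parents,
although the examples there have two sexes. We return to this point in
Section~\ref{sec:discussion}.

A \emph{state} $z\in\Hn=\{0,1\}^n$ records which of the parent's alleles is copied
in each meiosis, with $0$ for paternal and $1$ for maternal. Two states are
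\emph{neighbors} if they differ in one bit. An \emph{isometry} is a permutation of
$\Hn$ that preserves the Hamming distance $|z\oplus z'|$. Between adjacent sites
the state changes according to
\[
P_\theta(z,z')=\theta^{|z\oplus z'|}(1-\theta)^{n-|z\oplus z'|},
\qquad 0<\theta<1/2 .
\]

\subsection{Markov Property}

A partition of $\Hn$ has the \emph{Markov property} if, for each of its sets $W$,
the function $z\mapsto\sum_{z'\in W}P_\theta(z,z')$ is constant on every set of
the partition. It is \emph{equitable} if the same is true of the number of
neighbors of $z$ in $W$. The next lemma shows in particular that requiring the
Markov property for one $\theta$ is the same as requiring it for all $\theta$.

\begin{lem}\label{lem:equitable}
For any $0<\theta<1/2$, a partition has the Markov property if and only if it is
equitable.
\end{lem}
\begin{proof}
Let $V$ be the space of real functions that are constant on each set, and let $A$
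be the adjacency matrix of $\Hn$. The two conditions say that
$P_\theta V\subseteq V$ and that $AV\subseteq V$. The functions
$z\mapsto(-1)^{u\cdot z}$, for $u\in\Hn$, form a common eigenbasis of $P_\theta$
and $A$, with eigenvalues $(1-2\theta)^{|u|}$ and $n-2|u|$. Both eigenvalues are
injective functions of $|u|$. By interpolation each matrix is a polynomial in the
other, so they have the same invariant subspaces.
\end{proof}

The orbits of an isometry group are equitable. Indeed, a group element taking $z$
to $z'$ takes the neighbors of $z$ in any orbit bijectively to the neighbors of
$z'$ in that orbit.

\subsection{Emission Property}

The founder alleles are given independent types from a fixed distribution, in
which at least two types have positive probability. We observe the unordered pair
of types of each individual in a set $I$. As in \cite{KK}, two states lie in the
same set of the \emph{emission partition} $\E$ when they give this observation the
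same distribution. A partition has the \emph{emission property} if it refines
$\E$. We call it \emph{admissible} if it has both the Markov property and the
emission property.

\subsection{Example: Two Siblings}

In both of our examples the first four bits are named $x_0,x_1,y_0,y_1$, and
\[
p=x_0+x_1,\qquad q=y_0+y_1 .
\]
All arithmetic on bits is modulo $2$. The following lemma is the obstruction to
finding isometries.

\begin{lem}\label{lem:square}
Let $\sigma:\Hn\to\{0,1\}$ be linear in $x_0,x_1,y_0,y_1$ whenever the other bits
are fixed. Suppose that an isometry $T$ preserves $p$ and $q$, and preserves
$\sigma$ at every state with $(p,q)\ne(1,1)$. Then $T$ preserves $\sigma$
everywhere.
\end{lem}
\begin{proof}
Every $4$-cycle of $\Hn$ is obtained from a state by varying two bits. If $(p,q)$
takes all four values on the cycle, these bits are one $x_i$ and one $y_j$, and
so $\sigma$ sums to zero over the cycle by linearity.

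Let $z$ have $p=q=1$, and let $C$ be the cycle obtained from $z$ by varying $x_0$
and $y_0$. Then $(p,q)$ takes all four values on $C$, and hence on $T(C)$. Thus
$\sigma$ sums to zero over both cycles. Since $T$ preserves $\sigma$ at the other
three states of $C$, it does so at $z$.
\end{proof}

Consider two siblings of interest whose parents are distinct founders. Let
$x_0,x_1$ be the father's meioses and $y_0,y_1$ the mother's.

\begin{thm}\label{thm:sibs}
This pedigree has an admissible partition that is not the orbit partition of any
isometry group.
\end{thm}
\begin{proof}
Put $\sigma=x_0+y_0$. Partition $\mathcal{H}_4$ by the value of $(p,q,\sigma)$,
ignoring $\sigma$ when $p=q=1$. The four neighbors of a state have the values
\[
(p+1,q,0),\quad(p+1,q,1),\quad(p,q+1,0),\quad(p,q+1,1).
\]
This list does not depend on $\sigma$, so the partition is equitable. It refines
$\E$, because $p$ and $q$ determine which alleles the siblings share. By
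Lemma~\ref{lem:square}, an isometry that maps each set to itself preserves
$\sigma$. Therefore the set $\{0101,1010,0110,1001\}$, on which $p=q=1$ and
$\sigma$ takes both values, is not an orbit of a group of such isometries.
\end{proof}

Every partition is the orbit partition of some permutation group, so this
contradicts Theorem~1 and Corollaries~2 and~3 of \cite{KK}. The proof given there
joins two states of one set by the translation that carries one to the other, and
such a translation need not preserve the remaining sets. Here the translation
from $0101$ to $0110$ changes $\sigma$ everywhere, and so it moves all six of the
other sets.

\subsection{The State-Space Reduction Problem}

The three problems of \cite{KK} are as follows.
\begin{description}
\item[Maximum Ensemble Problem] Among admissible partitions, minimize the number
of sets.
\item[Maximum Symmetry Group Problem] Among groups of permutations of $\Hn$ whose
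orbit partition is admissible, maximize the order.
\item[Maximum Isometry Group Problem] Among groups of isometries whose orbit
partition refines $\E$, maximize the order.
\end{description}

\section{Maximum Ensemble Algorithm}

Start from $\R_0=\E$. Keep two states together in $\R_{i+1}$ exactly when they are
together in $\R_i$ and have equally many neighbors in each set of $\R_i$. Since
$\Hn$ is finite, eventually $\R_{i+1}=\R_i$. Call this final partition $\M$.

\begin{thm}[Uniqueness]\label{thm:unique}
The partition $\M$ is admissible, and every admissible partition refines it. Hence
$\M$ is the unique solution of the Maximum Ensemble Problem.
\end{thm}
\begin{proof}
By construction $\M$ refines $\E$ and is equitable. Let $\Q$ be admissible, so
that it refines $\R_0$. If $\Q$ refines $\R_i$, then each set of $\R_i$ is a union
of sets of $\Q$. As $\Q$ is equitable, two states that are together in $\Q$ have
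equally many neighbors in each such union. Thus $\Q$ refines $\R_{i+1}$, and by
induction it refines $\M$. Finally, a proper refinement of $\M$ has more sets
than $\M$.
\end{proof}

\section{Equivalence}

Let $S$ be the group of all permutations of $\Hn$ that map each set of $\M$ to
itself, and let $G$ be the subgroup of isometries in $S$.

\begin{thm}\label{thm:groups}
The group $S$ is the unique solution of the Maximum Symmetry Group Problem, and its
orbit partition is $\M$. The group $G$ is the unique solution of the Maximum
Isometry Group Problem, and its orbit partition refines $\M$.
\end{thm}
\begin{proof}
The orbits of $S$ are the sets of $\M$, and those of $G$ refine them, so each group
meets the constraints of its problem. Any group that meets the constraints of
either problem has an admissible orbit partition, since the orbits of isometry
groups are always equitable. By Theorem~\ref{thm:unique} that partition refines
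$\M$. The group is therefore contained in $S$, and it is contained in $G$ if it
consists of isometries.
\end{proof}

What remains of \cite[Theorem~8]{KK} is the assertion that the orbit partition of
$G$ equals $\M$. To refute it, take two founders $f$ and $g$. Let $a$ and $b$ each
be produced by selfing $f$. Let $c$ have father $a$ and mother $b$, and let $d$
have father $c$ and mother $g$. The individuals of interest are $I=\{a,b,d\}$. We
name the eight bits as follows.
\[
\begin{array}{c|cccccc}
\text{meiosis} & f\to a & f\to b & a\to c & b\to c & c\to d & g\to d\\ \hline
\text{bits} & x_0,x_1 & y_0,y_1 & s & t & r & e
\end{array}
\]

\begin{thm}\label{thm:counter}
For this pedigree, $\M$ has $14$ sets and $G$ has $16$ orbits.
\end{thm}
\begin{proof}
Call the alleles of $f$ by the names $0$ and $1$. Then $a$ carries $x_0,x_1$, $b$
carries $y_0,y_1$, and $c$ carries $x_s,y_t$. The individual $d$ carries an allele
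of $g$ together with the allele $w$, where $w=x_s$ if $r=0$ and $w=y_t$ if $r=1$.
Put
\[
\sigma=x_s+y_t .
\]
Let $\Q$ partition the states by the value of $(p,q,r,\sigma)$, ignoring $\sigma$
when $p=q=1$. All $16$ values occur, so $\Q$ has $14$ sets.

\medskip\noindent\emph{Step 1: the emission partition.}
Let $\alpha$ be the indicator that $a$ does not carry $w$, and let $\beta$ be the
indicator that $b$ does not carry $w$. Then
\begin{equation}\label{eq:ab}
\alpha=1\iff (p,r,\sigma)=(0,1,1),\qquad
\beta=1\iff (q,r,\sigma)=(0,0,1).
\end{equation}
We claim that $\E$ is the partition by $(p,q,\alpha,\beta)$. Exchanging the names
of the alleles of $f$ does not affect the distribution of the observation, so
suppose that $w=0$. Then $a$ carries $0,1$ if $p=1$, and carries $\alpha,\alpha$
if $p=0$. The same holds for $b$ with $q$ and $\beta$. Hence these four values
determine the distribution. Conversely, $p=1$ exactly when $a$ is heterozygous
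with positive probability, and $\alpha=1$ exactly when $a$ and $d$ have no type in
common with positive probability. The values $q$ and $\beta$ are recovered in the
same way from $b$.

\medskip\noindent\emph{Step 2: $\Q$ is admissible.}
By \eqref{eq:ab}, the values $(p,q,r,\sigma)$ determine $\alpha$ and $\beta$, and
both vanish when $p=q=1$. So $\Q$ refines $\E$. The eight neighbors of a state have
the following values.
\[
\begin{array}{c|l}
\text{bit flipped} & \text{new value of }(p,q,r,\sigma)\\ \hline
x_0,\ x_1 & (p+1,q,r,0)\text{ and }(p+1,q,r,1),\text{ in some order}\\
y_0,\ y_1 & (p,q+1,r,0)\text{ and }(p,q+1,r,1),\text{ in some order}\\
s & (p,q,r,\sigma+p)\\
t & (p,q,r,\sigma+q)\\
r & (p,q,r+1,\sigma)\\
e & (p,q,r,\sigma)
\end{array}
\]
The list depends only on $(p,q,r,\sigma)$. Its first two rows do not involve
$\sigma$, and when $p=q=1$ the other rows lead to states at which $\sigma$ is
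ignored. So $\Q$ is equitable.

\medskip\noindent\emph{Step 3: $\M=\Q$.}
By Theorem~\ref{thm:unique}, $\Q$ refines $\M$. For the converse, let $z$ and $z'$
be together in $\M$. They agree in $p,q,\alpha,\beta$. Since $\M$ is equitable, any
walk from $z$ can be matched, step by step, by a walk from $z'$ through the same
sets of $\M$.

Suppose that $r(z)=1$. By the first two rows of the table, some walk from $z$
changes $(p,q)$ at every step and ends with $p=0$ and $\sigma=1$. Such steps leave
$r$ fixed, so the walk ends with $\alpha=1$. The matching walk from $z'$ also
changes $(p,q)$ at every step and ends with $\alpha=1$, which forces $r(z')=1$.
Thus $r$ is constant on each set of $\M$.

Each state has just one neighbor with a different value of $r$. It follows that
flipping $r$ in both $z$ and $z'$ keeps them together in $\M$, and this flip does
not change $p$, $q$ or $\sigma$. If $p=0$, arrange in this way that $r=1$; then
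$\sigma=\alpha$ by \eqref{eq:ab}. If $q=0$, arrange that $r=0$; then
$\sigma=\beta$. In either case $\sigma(z)=\sigma(z')$. Hence $z$ and $z'$ are
together in $\Q$.

\medskip\noindent\emph{Step 4: the orbits of $G$.}
By Step~3, every element of $G$ preserves $p,q,r$, and preserves $\sigma$ wherever
$(p,q)\ne(1,1)$. By Lemma~\ref{lem:square} it preserves $\sigma$ everywhere. So $G$
has at least $16$ orbits, which already disproves the equivalence.

For the exact count, consider four isometries: exchange $x_0,x_1$ and flip $s$;
exchange $y_0,y_1$ and flip $t$; flip all of $x_0,x_1,y_0,y_1$; flip $e$. Each
preserves $(p,q,r,\sigma)$ and so lies in $G$. Using them in this order as needed,
we can bring any state to one with $s=t=x_0=e=0$. There are $16$ such states.
\end{proof}

\section{Running Times}

For a graph with $N$ vertices and $m$ edges, the coarsest equitable refinement of
a given vertex partition can be computed in time $O((N+m)\log N)$; see Cardon and
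Crochemore~\cite{CC}, or \cite[Theorem~9]{BBG}. Lemma~\ref{lem:equitable} lets us
apply this result to the hypercube, where $N=2^n$ and $m=n2^{n-1}$. Given $\E$, the
optimal partition can therefore be found in time $O(n^22^n)$. The bound stated in
\cite{KK} for the same task is $O(n2^{2n})$.

\section{Discussion}\label{sec:discussion}

The optimal state space of a pedigree HMM is unique, and partition refinement
finds it. Applications that need only these facts are unaffected by our
counterexamples. A search over isometries always gives a valid reduction, but it
can miss the optimum. Thus the question of Browning and Browning~\cite{BB}, whether
groups other than isometry groups can give a further reduction, has a positive
answer when selfing is allowed.

One case is not settled here. A reader may take ``pedigree'' to require a male
father and a distinct female mother, as the later paper \cite{Kir} does
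explicitly. Theorems~\ref{thm:unique} and~\ref{thm:groups} hold under that
convention. So does Theorem~\ref{thm:sibs}, and the argument for
\cite[Theorem~8]{KK} remains invalid because it relies on the statement refuted
there. The pedigree of Theorem~\ref{thm:counter}, however, is excluded. We have
neither a proof nor a counterexample for the assertion that the orbits of $G$ are
the sets of $\M$ in every two-sex pedigree. A proof would have to use the absence
of selfing, which the argument in \cite{KK} does not.

\end{document}
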